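\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fix}{fix}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\bl{\boldsymbol{\ell}}
\def\bo{\boldsymbol{\omega}}
\def\bg{\boldsymbol{\gamma}}

\title{A Low-degree Barrier for Two-sided Matrix Regression\\ with Repeated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bettache and Butucea showed that, from one observation of the two-sided matrix regression model $Y=A^*XB^*+E$, an explicit predictor attains the optimal rate whatever the design. We prove a barrier to extending this result to $T$ observations. For $n\times n$ matrices and Gaussian noise of variance $\sigma^2$, least squares has prediction risk $O(\sigma^2n^2)$ for all $T$ and all designs. For each sufficiently large fixed $T$ and all large $n$, we construct an ill-conditioned design and a prior under which every predictor that is a polynomial of degree at most $n^{\delta_T}$ in the responses has risk at least $c\sqrt T\sigma^2n^2$. Here $\delta_T>0$, and $c>0$ is an absolute constant. The predictor may depend arbitrarily on the design and the prior, and need not output matrices $A$ and $B$. For large $T$ and degree $D$ with $\log T\cdot\log D\le c_\varepsilon\log n$, the lower bound is $T^{1/2-\varepsilon}\sigma^2n^2$. The construction stores random signs in the digits of both $A^*$ and $B^*$, and each design matrix extracts some of them by cancellation.
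\end{abstract}

\section{Introduction}

Matrix-valued data are seldom recorded only once. A table of economic indicators by country appears every quarter, and the ratings of items by groups of clients are collected week after week. It is natural to assume that the links between rows, and those between columns, are the same at all dates. Pooling the dates should then improve the prediction. We show that for some designs this pooling is statistically possible, but is out of reach for a broad class of procedures.

{\bf Model.} We observe responses $Y_1,\dots,Y_T$ and deterministic design matrices $X_1,\dots,X_T$ following the {\bf two-sided matrix regression (2MR)} model
\begin{equation}\label{eq:model}
Y_t=A^*X_tB^*+E_t,\qquad t=1,\dots,T.
\end{equation}
All matrices have size $n\times n$, and no constraint is put on the unknown $A^*$ and $B^*$. The entries of $E_1,\dots,E_T$ are independent with law $\mathcal N(0,\sigma^2)$. The aim is to predict the signal $M^*=(A^*X_tB^*)_{t\le T}$ under the loss $\|\hat M-M^*\|^2=\sum_t\|\hat M_t-M^*_t\|_F^2$.

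Bettache and Butucea \cite{BB} studied the case $T=1$. Although the least squares criterion is not convex, they minimize it explicitly by two singular value decompositions. They obtain the optimal rate $\sigma^2rn$ for a signal of rank $r$, with no condition on the design. Their predictor can be applied to each observation separately, which gives the rate $T\sigma^2n^2$ in the unconstrained model \eqref{eq:model}. On the other hand, the model has only $2n^2$ parameters, and least squares attains $\sigma^2n^2$ for every $T$. The question is how much of the factor $T$ a tractable procedure can remove while remaining valid for all designs.

The procedures known for $T>1$ do not settle it. The alternating methods of \cite{DingCook,CXY} come without a guarantee of reaching the global optimum. The explicit estimators of \cite{CXY,ChenTang,Bettache} need assumptions on the design. For trace regression, \cite{Law} gives prediction bounds without conditioning assumptions, but for a non-convex estimator.

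Nor do the known computational lower bounds settle it. For $T=n$, $X_t=e_te_t^\top$ and factors of rank one, \eqref{eq:model} is {\it tensor PCA} of order three. Its hard instances (see \cite{FuSohn} and the references there) have squared norm up to about $\sigma^2n^{3/2}$, which is below $\sigma^2n^2$. The gap for {\it tensor-on-tensor regression} in \cite{LuoZhang} also concerns low-rank parameters. The closest results in spirit are for {\it sparse linear regression} with ill-conditioned designs, namely \cite{ZWJ} for sparse predictors and \cite{BDT} for arbitrary ones. They deal with scalar responses. In \eqref{eq:model}, each design matrix produces $n^2$ measurements that cannot be chosen separately.

We work in the {\it low-degree} framework of Schramm and Wein \cite{SW}, where predictors are polynomials of bounded degree in the responses. Polynomials of logarithmic degree approximate many spectral and message passing methods, and their failure is a common form of evidence for computational hardness. It is not a proof that all polynomial-time algorithms fail, and the heuristic has counterexamples \cite{JV,Mao}. Our lower bounds are unconditional statements about polynomials.

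{\bf Contributions.} In Section~\ref{sec:low} we show that low-degree predictors lose a factor at least of order $\sqrt T$ over the parameter count. This holds for a fixed number of observations and degrees polynomial in $n$. For growing $T$, we get a loss $T^{1/2-\varepsilon}$ as long as $\log T\cdot\log D\le c_\varepsilon\log n$, where $D$ is the degree. At polylogarithmic degree, the loss therefore exceeds every power of $\log n$. To our knowledge, these are the first computational lower bounds above the parameter count for the unconstrained square model. The design hides no secret: the coefficients of the predictor may be arbitrary functions of the design and of the prior.

Our prior makes $A^*$ and $B^*$ dependent. Section~\ref{sec:nuclear} explains why. If they are independent, then for any design a convex program has error much smaller than the signal as soon as the latter has squared norm much larger than $\sigma^2n^2$. The proofs are gathered in Section~\ref{sec:proofs}.

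{\bf Notations.} We write $[k]=\{1,\dots,k\}$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$, and $\otimes$ is the Kronecker product. For a word $u$, $u_{\le j}$ is its prefix of length $j$ and $u_{<j}=u_{\le j-1}$. A {\it prior} is a law for $(A^*,B^*)$, independent of the noise, with all moments finite. Given a design and a prior, we set
$$
\cS=\E\|M^*\|^2\qquad\text{and}\qquad R_D=\inf_{\hat M}\E\|\hat M(Y)-M^*\|^2 .
$$
The infimum runs over all maps whose $Tn^2$ coordinates are polynomials of degree at most $D$ in the entries of $Y=(Y_t)_{t\le T}$. Thus $\cS$ is the risk of the zero predictor.

\section{Low-degree learning}\label{sec:low}

We first record the statistical benchmark. We then state the lower bounds and describe the example behind them.

\subsection{Prediction without computational constraints}

\begin{proposition}\label{prop:ls}
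Let $\hat M$ be a point nearest to $Y$ in the closure of the set $\{(AX_tB)_{t\le T}: A,B\in\R^{n\times n}\}$. There is an absolute constant $C$ such that, for all $T$, all designs and all $A^*,B^*$,
$$
\E\|\hat M-M^*\|^2\le C\sigma^2n^2 .
$$
\end{proposition}

This follows from a classical entropy argument and is included for comparison.

\subsection{Prediction for a given degree}

\begin{theorem}\label{th:main}
Let $h\ge9$, $w\ge1$ and $D\ge2$ be integers, and set
$$
T=h^{2w},\qquad b=h^5(D+1),\qquad g=4h\lceil\log_2b\rceil .
$$
For every $n\ge(2T)^{2g}$ and $\sigma>0$, there exist a design $X_1,\dots,X_T$ with integer entries and a prior such that
\begin{equation}\label{eq:main}
\cS\ge\frac{\sqrt T}{4000\cdot18^w}\,\sigma^2n^2\qquad\text{and}\qquad R_D\ge\cS-\sigma^2n^2 .
\end{equation}
\end{theorem}

On this example, least squares removes all of the risk of the zero predictor except $C\sigma^2n^2$, whereas a polynomial of degree $D$ removes at most $\sigma^2n^2$ of it. The choice $w=1$ gives the result for a fixed number of observations.

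\begin{corollary}\label{cor:fixed}
For every $T\ge81$ there are $\delta_T>0$ and $n_T$ such that, for all $n\ge n_T$, some design and some prior satisfy
$$
R_D\ge\Big(\frac{\sqrt T}{80000}-1\Big)\sigma^2n^2\qquad\text{for all }D\le n^{\delta_T}.
$$
\end{corollary}

Keeping $h$ fixed and letting $w$ grow allows many more observations.

\begin{corollary}\label{cor:growing}
For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon>0$ and $T_\varepsilon$ with the following property. If $T\ge T_\varepsilon$, $D\ge2$ and $\log T\cdot\log D\le c_\varepsilon\log n$, then some design and some prior satisfy
$$
R_D\ge T^{1/2-\varepsilon}\sigma^2n^2 .
$$
\end{corollary}

For instance, take $D=\lceil\log n\rceil^k$ with $k$ fixed, and the largest admissible $T$. Then $R_D\ge\sigma^2n^{2+c_k/\log\log n}$ for some $c_k>0$ and all large $n$. We have not tried to optimize the constants, and the results are meaningful only for very large sizes.

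{\bf Remark (The order $\sqrt T$).} The best multiple of $Y$ has risk $\cS-\cS^2/(\cS+T\sigma^2n^2)$. Hence, for any design and prior, the second inequality in \eqref{eq:main} forces $\cS\le2\sqrt T\sigma^2n^2$. For fixed $T$, the largest signal that can be hidden in the sense of \eqref{eq:main} thus has exact order $\sqrt T\sigma^2n^2$. This is not a matching upper bound on the risk. We leave open whether a polynomial-time predictor attains $O(\sqrt T\sigma^2n^2)$ for all designs.

\subsection{The design and the prior}\label{sec:construction}

Multiplying $A^*$ by $\sigma$, we may assume $\sigma=1$. With the parameters of Theorem~\ref{th:main}, put
$$
d=D+1,\quad K=b^{hw},\quad Z=\Big\lfloor\frac n{3^wK}\Big\rfloor,\quad N=KZ,\quad
\lambda=\frac1{1000\cdot6^w\sqrt T}.
$$
Since $(2T)^g\ge3^w2^{wg}$, the assumptions give
\begin{equation}\label{eq:param}
K\ge d^9,\qquad K^4\le2^{wg},\qquad Z\ge(2T)^g\ge K^4,\qquad \frac n{2\cdot3^w}\le N\le\frac n{3^w}.
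\end{equation}
In particular $Z\ge\max(2K^3,6d,2g)$ and $d\le n$.

{\bf The graph.} An {\it address} is a tuple $x=(x^1,\dots,x^w)$ of words in $[b]^h$, so there are $K$ addresses. Let $V$ be the set of the $N$ pairs $(x,z)$, with $x$ an address and $z\in[Z]$. A function of the address is also viewed as a function on $V$.

Give each $t\in[T]$ a {\it type} $(j_1,\dots,j_w)\in[h]^w$, using each type exactly $h^w=\sqrt T$ times. Write $x\sim_t\tilde x$ if $x^k_{<j_k}=\tilde x^k_{<j_k}$ for all $k\in[w]$. Let $\pi_1,\dots,\pi_T$ be independent, with $\pi_t$ uniform among the permutations of $V$ that preserve every class of $\sim_t$.

Let $G$ be the bipartite multigraph on a left and a right copy of $V$, with an edge of colour $t$ from each left vertex $v$ to the right vertex $\pi_t(v)$. Each vertex meets exactly one edge of each colour. Following the deletion method of Erd\H os \cite{Erdos}, obtain $G'$ by removing one edge from every cycle of length at most $g$. Two parallel edges count as a cycle. Let $\Pi_t\in\{0,1\}^{N\times N}$ be the matrix of the edges of colour $t$ in $G'$. The proof will fix one realization of $G$.

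{\bf The design.} Let $1/\eta$ be a large even integer. For $j\in[h]$ and for $t$ of type $(j_1,\dots,j_w)$, define
$$
J_j=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix}
-\frac1{2\eta^{2j}}\begin{pmatrix}0&0&1\\0&-2&0\\1&0&0\end{pmatrix},
\qquad X_t=\Pi_t\otimes J_{j_1}\otimes\dots\otimes J_{j_w}.
$$

{\bf The prior.} Draw independent uniform signs $s^k(u)\in\{-1,1\}$, one for each $k\in[w]$ and each non-empty word $u$ over $[b]$ of length at most $h$. Store them as digits:
$$
\zeta_k(x)=\sum_{j=1}^h\eta^j\,s^k(x^k_{\le j}),\qquad
\phi(x)=\bigotimes_{k=1}^w\big(1,\ \zeta_k(x),\ \zeta_k(x)^2\big)^\top\in\R^{3^w}.
$$
Let $U$ be the $3^wN\times N$ matrix with columns $e_v\otimes\phi(v)$, $v\in V$. Let $\mathsf A\in\R^{n\times N}$ and $\mathsf B\in\R^{N\times n}$ have independent standard Gaussian entries, independent of the signs. We set
$$
A^*=\sqrt{\lambda/n}\;\mathsf AU^\top,\qquad B^*=U\mathsf B,
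$$
and complete $A^*$, $X_t$ and $B^*$ with zeros to the size $n\times n$.

{\bf The cancellation.} If $x\sim_t\tilde x$, the first $j_k-1$ digits of $\zeta_k(x)$ and $\zeta_k(\tilde x)$ agree. Put $s_t(x)=\prod_ks^k(x^k_{\le j_k})$. Since $1-(s-\tilde s)^2/2=s\tilde s$ for two signs $s,\tilde s$, we get
$$
\phi(x)^\top(J_{j_1}\otimes\dots\otimes J_{j_w})\phi(\tilde x)
=\prod_{k=1}^w\Big(1-\frac{(\zeta_k(x)-\zeta_k(\tilde x))^2}{2\eta^{2j_k}}\Big)
\ \xrightarrow[\eta\to0]{}\ s_t(x)s_t(\tilde x).
$$
Consequently $A^*X_tB^*$ tends to
\begin{equation}\label{eq:limit}
\bar M_t=\sqrt{\lambda/n}\;\mathsf AW_t\mathsf B,\qquad W_t(v,\tilde v)=s_t(v)\,\Pi_t(v,\tilde v)\,s_t(\tilde v).
\end{equation}

In \eqref{eq:limit}, the $\sqrt T$ observations of a given type form a 2MR model with design $(\Pi_t)$, whose factors are $\mathsf A$ and $\mathsf B$ up to scaling and sign changes. Its signal is a small multiple of $n^2$ in squared norm, which is too weak to be useful alone. Pooling the $\sqrt T$ types requires their relative signs. Storing a separate pair of factors for each type would multiply the dimension by $\sqrt T$, while the digits multiply it only by $3^w$. Saving dimensions through such a limit is the idea behind border rank \cite{BCRL}. The short cycles are removed because they would give many weak measurements of the signs.

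\section{Nuclear norm penalized learning}\label{sec:nuclear}

The same signs appear in $A^*$ and in $B^*$, and this is what makes the cancellation possible. The next result shows that priors with independent factors cannot hide a signal of this size, however the design is chosen.

\begin{proposition}\label{prop:indep}
Consider any design and any prior under which $A^*$ and $B^*$ are independent. There is a predictor $\hat M$, obtained by convex nuclear norm penalized least squares from $Y$, the design, $\sigma$, $\E[A^{*\top}A^*]$ and $\E[B^*B^{*\top}]$, such that
$$
\E\big[\|\hat M-M^*\|^2\ \big|\ E_1,\dots,E_T\big]\le40\,\sigma n\sqrt{\cS}
$$
with probability at least $1-e^{-n}$.
\end{proposition}

The bound is $o(\cS)$ as soon as $\cS/(\sigma^2n^2)\to\infty$. It also applies to the prior of Section~\ref{sec:construction} once the signs are revealed, because the factors are then independent. The error is in that case $O(T^{1/4}\sigma^2n^2)$, well below the bound of Corollary~\ref{cor:fixed} for large $T$.

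\section{Proofs}\label{sec:proofs}

{\bf Basic facts.} We equip polynomials with the Euclidean norm $\|\sum_\alpha c_\alpha\xi^\alpha\|_\circ^2=\sum_\alpha\alpha!\,c_\alpha^2$.

Suppose that a random vector $M$ is observed in independent standard Gaussian noise. By \cite[Fact 1.1, Theorem 2.2 and Section 2.5]{SW}, every polynomial of degree at most $D$ estimates the coordinate $M_o$ with mean squared error at least
$$
\E M_o^2-\sum_{|\alpha|\le D}\kappa_{\alpha+e_o}^2/\alpha!,
$$
where $\kappa_\alpha$ is the joint cumulant of $M$ with multi-index $\alpha$. Let $\Lambda_\ell=\sum_{|\alpha|=\ell}\kappa_\alpha\xi^\alpha/\alpha!$ be the homogeneous part of degree $\ell$ of $\Lambda(\xi)=\log\E e^{\langle\xi,M\rangle}$. Summing over $o$ gives
\begin{equation}\label{eq:SW}
\cS-R_D\le\sum_{\ell=1}^{D+1}\ell\,\|\Lambda_\ell\|_\circ^2 .
\end{equation}

Let $P_t$ be the symmetric $K\times K$ matrix that averages over the classes of addresses for $\sim_t$. In $V$, the class of $(x,z)$ has $Z/P_t(x,x)\ge Z$ elements. Hence any list of at most $Z/2$ distinct potential edges $f$, with colours $t_f$ and end addresses $x_f,\tilde x_f$, satisfies
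\begin{equation}\label{eq:prob}
\P(\text{all these edges belong to }G)\le\prod_f\frac{2P_{t_f}(x_f,\tilde x_f)}Z .
\end{equation}
Let $\Delta_t$ be the $K\times K$ diagonal matrix with entries $s_t(x)$, and set
$$
Q=\sum_{t=1}^TP_t,\qquad H=\sum_{t=1}^T\Delta_tP_t\Delta_t .
$$
We have $\|Q\|_{op}=T$. The first lemma shows that the signs reduce this norm to about $\sqrt T$. We write $\E_s$ and $\E_G$ for expectations over the signs and over the graph.

\begin{lemma}\label{lem:norm}
For every integer $0\le m\le d$, we have $\E_s\|H\|_{op}^m\le(3^w\sqrt T)^m$.
\end{lemma}
\begin{proof}
On $\R^{[b]^h}$, let $p_j$ be the average over words with the same first $j-1$ letters. Let $\delta_j$ be the multiplication by $s^1(u_{\le j})$, and let $\rho_j=\delta_jp_j\delta_j$, which is an orthogonal projection. Then $H$ is $\sqrt T$ times the Kronecker product of $w$ independent copies of $H_1=\sum_{j\le h}\rho_j$. It suffices to show that $\E_s\|H_1\|_{op}^m\le3^m$ for $1\le m\le d$.

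For $i<j$, we have $p_i=p_ip_j$ and $\delta_i$ commutes with $p_j$. Therefore
$$
\|\rho_i\rho_j\|_{op}=\|p_i\delta_ip_j\delta_jp_j\|_{op}\le\|p_j\delta_jp_j\|_{op}
\le\beta:=\max_{|u|<h}\Big|\frac1b\sum_{a\in[b]}s^1(ua)\Big| .
$$
The matrix $H_1$ has the same norm as the block Gram matrix $(\rho_i\rho_j)_{i,j}$, so $\|H_1\|_{op}\le1+(h-1)\beta\le h$. By Hoeffding's inequality,
$$
\P(\beta>1/h)\le2b^he^{-b/(2h^2)}=2(h^5d)^he^{-h^3d/2}\le h^{-d},
$$
where we used $h\ge9$. Thus $\E_s\|H_1\|_{op}^m\le2^m+1\le3^m$.
\end{proof}

From now on, a {\it colour word} is a non-empty word of even length over $[T]$. Given $n\times n$ matrices of indeterminates $\xi_1,\dots,\xi_T$ and a colour word $\omega=t_1\cdots t_{2m}$, put $\xi_\omega=\xi_{t_1}\xi_{t_2}^\top\cdots\xi_{t_{2m-1}}\xi_{t_{2m}}^\top$.

\begin{lemma}\label{lem:trace}
Let $\bl=(\ell_1,\dots,\ell_r)$ be positive even integers with sum $\ell\le n$. For any real coefficients indexed by the tuples $\bo=(\omega_1,\dots,\omega_r)$ of colour words of lengths $\bl$,
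$$
\Big\|\sum_{\bo}c_{\bo}\prod_{i=1}^r\Tr\xi_{\omega_i}\Big\|_\circ^2\le\ell^r(2n)^\ell\sum_{\bo}c_{\bo}^2 .
$$
\end{lemma}
\begin{proof}
View $\bo$ as one word of length $\ell$. The product of traces is a sum of products of $\ell$ indeterminates. Their row indices are tied in pairs by a perfect matching $\mu$ of $[\ell]$, and their column indices by a perfect matching $\mu'$. The union of $\mu$ and $\mu'$ consists of $r$ cycles.

The scalar product of two products of indeterminates is the number of permutations $\pi$ of $[\ell]$ that match their factors. So the squared norm equals
$$
\sum_\pi n^{|\mu\vee\pi\mu|}\,n^{|\mu'\vee\pi\mu'|}\sum_{\bo}c_{\bo}c_{\pi\bo},
$$
where $|\mu\vee\tilde\mu|$ is the number of cycles in the union of two matchings. The inner sum is at most $\sum c_{\bo}^2$.

A permutation preserving both $\mu$ and $\mu'$ is determined by the image of one point in each of the $r$ cycles. Hence each pair $(\pi\mu,\pi\mu')$ arises from at most $\ell^r$ permutations. Finally, Wick's formula for a standard Gaussian vector $z\in\R^n$ gives
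$$
\sum_{\tilde\mu}n^{|\mu\vee\tilde\mu|}=\E\|z\|_2^\ell=n(n+2)\cdots(n+\ell-2)\le(2n)^{\ell/2}.
$$
We apply this to $\mu$ and to $\mu'$.
\end{proof}

Closed walks will always start at a left vertex. A walk is determined by its colour word and its position at any one time. It backtracks exactly when two consecutive colours are equal. The {\it sign} $y_\gamma$ of a walk $\gamma$ is the product of $s_t(v)s_t(\tilde v)$ over its steps, where $t$ is the colour of the step and $v,\tilde v$ are its ends. It is a monomial in the variables $s^k(u)$. A tuple of closed walks $\bg=(\gamma_1,\dots,\gamma_r)$ is {\it even} if $\prod_iy_{\gamma_i}$ is identically 1. Let $\nu(\bo)$ be the number of even tuples in $G'$ with colour words $\bo$.

A colour word is {\it trivial} if it can be emptied by repeatedly deleting two adjacent equal letters. It is {\it reduced} if no two cyclically adjacent letters are equal. A closed walk with a non-trivial word contains a cycle, so in $G'$ its length exceeds $g$. Define
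$$
\cN(\bl)=\sum_{\bo}\nu(\bo)^2,
$$
where the sum is over the tuples of non-trivial colour words of lengths $\bl$. The following estimate is the heart of the argument. It is proved in Section~\ref{sec:walks}.

\begin{lemma}\label{lem:walks}
If $\ell=\ell_1+\dots+\ell_r\le d$, then $\E_G\,\cN(\bl)\le(12\cdot6^w\sqrt T)^\ell$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

We first treat the limit signal $\bar M$ of \eqref{eq:limit}, and denote by $\bar\cS$ and $\bar R_D$ the corresponding quantities. They depend on $G$.

{\bf Size of the signal.} By \eqref{eq:prob}, the expected number of cycles of length $\ell\le g$ in $G$ is at most $2^\ell\Tr Q^\ell\le K(2T)^\ell$. The expected number of removed edges is thus at most $2K(2T)^g\le2N$. By Markov's inequality, $G'$ has more than $NT/2$ edges with probability at least $1-4/T$. Since $\bar\cS$ is $\lambda n$ times the number of edges of $G'$, on this event
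\begin{equation}\label{eq:signal}
\bar\cS>\frac{\lambda nNT}2\ge\frac{\sqrt T}{4000\cdot18^w}\,n^2 .
\end{equation}

{\bf The cumulants.} Put $\theta=\lambda/n$ and $\Xi=\sum_tW_t\otimes\xi_t$. We have $\langle\xi,\bar M\rangle=\sqrt\theta\,\mathsf a^\top\Xi\,\mathsf b$, where $\mathsf a$ stacks the columns of $\mathsf A$ and $\mathsf b$ stacks the rows of $\mathsf B$. Given the signs, for small $\xi$,
$$
\E\big[e^{\langle\xi,\bar M\rangle}\,\big|\,s\big]=\det(I-\theta\,\Xi\Xi^\top)^{-1/2}
=\exp\Big(\sum_\omega\frac{\theta^{|\omega|/2}}{|\omega|}\,\tau_\omega\Tr\xi_\omega\Big).
$$
Here $\omega$ runs over colour words, and $\tau_\omega$ is the sum of $y_\gamma$ over the closed walks in $G'$ with word $\omega$. Averaging over the signs and taking the logarithm, we get
\begin{equation}\label{eq:Lambda}
\Lambda(\xi)=\sum_{r\ge1}\frac1{r!}\sum_{\omega_1,\dots,\omega_r}\kappa(\tau_{\omega_1},\dots,\tau_{\omega_r})
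\prod_{i=1}^r\frac{\theta^{|\omega_i|/2}}{|\omega_i|}\Tr\xi_{\omega_i},
\end{equation}
where $\kappa$ is the joint cumulant over the signs. Only even degrees occur.

If $\omega$ is trivial, then $\tau_\omega\in[0,N]$ does not depend on the signs. Trivial words therefore contribute only to the term $r=1$. There are at most $2^\ell T^{\ell/2}$ of them of length $\ell$. Indeed, the deleted pairs form a non-crossing matching, and each pair carries one colour.

If all the $\omega_i$ are non-trivial, then
$$
|\kappa(\tau_{\omega_1},\dots,\tau_{\omega_r})|\le r^r\nu(\bo).
$$
To see this, expand the cumulant by multilinearity. If $\bg$ is not even, flipping a variable that occurs an odd number of times shows that $\kappa(y_{\gamma_1},\dots,y_{\gamma_r})=0$. Otherwise, the moment formula bounds this cumulant by the number of ordered partitions of $[r]$, which is at most $r^r$.

A non-zero term of this kind and of degree $\ell\le d$ has $r\le\ell/g$. As $e^2d\le b\le2^g$, we have $(r^r/r!)^2\ell^r\le(e^2d)^{\ell/g}\le2^\ell$. Lemma~\ref{lem:trace} and the triangle inequality now give
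$$
\|\Lambda_\ell\|_\circ\le(2\lambda)^{\ell/2}\Big(N(2\sqrt T)^{\ell/2}+2^{\ell/2}\sum_{\bl}\cN(\bl)^{1/2}\Big),
$$
where $\bl$ runs over at most $2^\ell$ compositions of $\ell$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:walks},
\begin{align*}
\E_G\|\Lambda_\ell\|_\circ^2
&\le2(2\lambda)^\ell\Big(N^2(2\sqrt T)^\ell+8^\ell(12\cdot6^w\sqrt T)^\ell\Big)\\
&\le4N^2\big(192\cdot6^w\lambda\sqrt T\big)^\ell\le4N^25^{-\ell}.
\end{align*}
The sum of $\ell\,5^{-\ell}$ over even $\ell$ is $50/576$. So \eqref{eq:SW} yields $\E_G[\bar\cS-\bar R_D]\le0.35\,N^2$. Since $\bar\cS-\bar R_D\ge0$, with probability at least $0.65$ we have
\begin{equation}\label{eq:corr}
\bar\cS-\bar R_D\le N^2<n^2 .
\end{equation}
As $4/T<0.65$, some graph satisfies both \eqref{eq:signal} and \eqref{eq:corr}. We fix such a graph.

{\bf Back to the model.} The quantity $\cS-R_D$ equals $\sum_oc_o^\top\Gamma^{-1}c_o$. Here $\Gamma$ is the Gram matrix of the monomials of degree at most $D$ in $Y$, and $c_o$ lists their scalar products with the coordinate $M_o^*$. For each of the finitely many values of the signs, $U^\top X_tU\to W_t$ as $\eta\to0$. Hence $\cS$, $\Gamma$ and $c_o$ converge to their analogues for $\bar M$. The limit of $\Gamma$ is positive definite, because $\bar M$ plus the noise has a density. Thus $R_D\to\bar R_D$. The inequalities \eqref{eq:signal} and \eqref{eq:corr} are strict, so \eqref{eq:main} holds for all small enough $\eta$.

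\subsection{Proof of Lemma~\ref{lem:walks}}\label{sec:walks}

{\bf Step 1: removing the backtracking.} Define $\cN^0(\bl)$ like $\cN(\bl)$, with the sum restricted to reduced words. We will show that, whenever the total length $\ell$ is at most $d$,
\begin{equation}\label{eq:reduced}
\E_G\,\cN^0(\bl)\le(4\cdot6^w\sqrt T)^\ell .
\end{equation}
Let us check that this suffices. In a non-trivial word, delete pairs of adjacent equal letters as long as possible. Then delete the first and last letters as long as they are equal. If the latter operation was done an odd number of times, shift the result cyclically by one letter, so that walks again start on the left.

This turns $\bo$ into a tuple $\bo^0$ of reduced words, of total length $\ell^0$. The same operations map closed walks injectively to closed walks and preserve their signs. So $\nu(\bo)\le\nu(\bo^0)$.

Mark each of the $\ell$ positions as kept, or as the first or second member of a deleted pair. The deleted pairs do not cross, so the marks determine them. Hence $\bo$ is determined by the marks, the $(\ell-\ell^0)/2$ colours of the deleted pairs, and $\bo^0$. For each of the at most $3^\ell$ markings, \eqref{eq:reduced} bounds the expected contribution by $T^{(\ell-\ell^0)/2}(4\cdot6^w\sqrt T)^{\ell^0}\le(4\cdot6^w\sqrt T)^\ell$. The lemma follows.

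To prove \eqref{eq:reduced}, we may assume that all $\ell_i>g$, so that $1\le r\le\ell/g$. Let $\fix(\omega)$ be the number of closed walks in $G$ with word $\omega$. Then
\begin{equation}\label{eq:split}
\cN^0(\bl)\le\sum_{\bg}\prod_{i=1}^r\fix(\omega_i),
\end{equation}
where $\bg$ runs over the even tuples in $G'$ whose words $\omega_1,\dots,\omega_r$ are reduced and have lengths $\bl$. Steps 2 and 3 count these tuples, and Step 4 controls the product.

{\bf Step 2: counting the shapes.} Let $F$ be the union of the walks of $\bg$. It has minimum degree at least 2, at most $\ell$ edges, at most $r$ components, and no cycle of length at most $g$. Let $\chi\ge0$ be its number of edges minus its number of vertices. The {\it shape} of $\bg$ is the isomorphism class of the uncoloured graph $F$ together with the $r$ walks on it.

Call {\it nodes} the vertices of degree at least 3, together with one vertex in each component that is a cycle. There are at most $2\chi+r$ nodes. They cut $F$ into at most $3\chi+r$ paths, possibly closed. Each path is described by its two ends and its length, that is, by three integers in $[\ell]$. So there are at most $\ell^{9\chi+3r+1}$ choices for $F$.

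Two distinct non-backtracking walks of length at most $g/2$ with the same ends would create a cycle of length at most $g$. Each walk is therefore determined by its positions at the times that are multiples of $g/2$. There are at most $3\ell/g$ such positions in all. By \eqref{eq:param}, the number of shapes with a given $\chi$ is at most
\begin{equation}\label{eq:shapes}
\ell^{9\chi+3r+1+3\ell/g}\le\ell^{9\chi+7\ell/g}\le K^{\chi+\ell/g}.
\end{equation}

{\bf Step 3: counting the even tuples of a given shape.} Fix a shape. For an edge $f$ of $F$, let $f^-,f^+$ be its ends, and let $m_f$ be the number of times the walks use it. A tuple of this shape is given by an element $(x_a,z_a)$ of $V$ for each vertex $a$ of $F$, and a colour $t_f$ for each edge. The indicator that it is even equals
$$
\E_s\prod_f\big(s_{t_f}(x_{f^-})s_{t_f}(x_{f^+})\big)^{m_f}.
$$
Multiply this indicator by the bound \eqref{eq:prob}. All terms are non-negative, so we may sum over all assignments, injective or not. The expected number of even tuples of this shape in $G$ is then at most
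$$
2^\ell Z^{-\chi}\;\E_s\sum_{(x_a)}\prod_fH_f(x_{f^-},x_{f^+}),
$$
where $H_f=H$ if $m_f$ is odd and $H_f=Q$ if $m_f$ is even. Both matrices are symmetric.

Fix the addresses of the nodes and sum over the other addresses. Each path gives one entry of a product of matrices $H_f$, and this entry is bounded by the product of their operator norms. Suppose that $k_1$ edges have odd $m_f$ and $k_2$ have even $m_f$, so that $k_1+2k_2\le\ell$. By Lemma~\ref{lem:norm}, the last display is at most
$$
2^\ell Z^{-\chi}K^{2\chi+r}\,T^{k_2}\,\E_s\|H\|_{op}^{k_1}\le(2\cdot3^w\sqrt T)^\ell K^{\ell/g}(K^2/Z)^\chi .
$$
We multiply by \eqref{eq:shapes} and sum over $\chi$, using $Z\ge2K^3$. The expected number of even tuples in $G$ having one of the shapes of Step 2 is at most
\begin{equation}\label{eq:first}
2\,(2\cdot3^w\sqrt T)^\ell K^{2\ell/g}.
\end{equation}

{\bf Step 4: other walks with the same colours.} We use an exposure argument in the manner of Broder and Shamir \cite{BS}. Condition on the presence in $G$ of a given set of at most $2d$ edges. We claim that, for any reduced word $\omega$ of length at most $d$, the conditional expectation of $\fix(\omega)$ is at most $K^2$.

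At most $2d$ starting vertices meet a given edge. From any other starting vertex, reveal the walk with word $\omega$ step by step. Stop when it first reaches a vertex that it has already visited or that meets a given edge. This must happen if the walk is closed.

Before it happens, the only revealed edge at the current vertex is the incoming one, if any, and its colour differs from the next colour. The next vertex is thus uniform on a set of at least $Z-3d\ge Z/2$ vertices. At most $3d$ of them stop the walk. So the walk is closed with probability at most $6d^2/Z$, and the conditional expectation of $\fix(\omega)$ is at most $2d+6d^2K\le K^2$. This proves the claim.

Now condition on the presence of a tuple $\bg$, and write $\prod_i\fix(\omega_i)$ as a sum over tuples of closed walks. Apply the claim to these walks one after the other, each time adding the previous ones to the given edges. There are never more than $2\ell\le2d$ given edges. Hence the conditional expectation of the product is at most $K^{2r}\le K^{2\ell/g}$.

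Together with \eqref{eq:split}, \eqref{eq:first} and $K^{4/g}\le2^w$, this gives
$$
\E_G\,\cN^0(\bl)\le2\,(2\cdot3^w\sqrt T)^\ell K^{4\ell/g}\le(4\cdot6^w\sqrt T)^\ell,
$$
which is \eqref{eq:reduced}.

\subsection{Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:growing}}

A design with $T_0\le T$ matrices can be completed with zero matrices. The new responses are independent noise. Averaging a predictor over them increases neither its degree nor its risk, so $R_D$ is unchanged.

For Corollary~\ref{cor:fixed}, take $w=1$ and $h=\lfloor\sqrt T\rfloor\ge0.9\sqrt T$, and apply Theorem~\ref{th:main} with $T_0=h^2$ observations. Its condition on $n$ reads
$$
\log n\ge8h\,\lceil\log_2(h^5(D+1))\rceil\,\log(2h^2).
$$
It holds for $D=\lfloor n^{\delta_T}\rfloor$ if $\delta_T$ is small and $n$ is large. The same example serves for all smaller degrees.

For Corollary~\ref{cor:growing}, fix $h\ge9$ with $h^\varepsilon\ge18$. Let $w$ be the largest integer with $T_0=h^{2w}\le T$. Then $18^w\le T_0^{\varepsilon/2}$ and $T_0\ge T/h^2$. Moreover $g\le C_\varepsilon\log D$ for some constant $C_\varepsilon$, so the condition on $n$ holds if $c_\varepsilon$ is small. Theorem~\ref{th:main} gives
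$$
\frac{R_D}{\sigma^2n^2}\ge\frac{(T/h^2)^{(1-\varepsilon)/2}}{4000}-1,
$$
which is at least $T^{1/2-\varepsilon}$ for $T$ large enough.

\subsection{Proof of Proposition~\ref{prop:ls}}

Let $\mathcal U$ be the set of unit vectors of the form $(AX_tB-A'X_tB')_{t\le T}$. Expanding the inequality $\|Y-\hat M\|^2\le\|Y-M^*\|^2$ gives $\|\hat M-M^*\|\le2\sup_{u\in\mathcal U}\langle E,u\rangle$. The set $\mathcal U$ lies in the image of a quadratic map in $k=4n^2$ variables. We bound its entropy by the random separation argument of Dudley \cite{Dudley}.

Suppose that $\mathcal U$ contains $L\ge2$ points at mutual distances at least $\epsilon\in(0,2]$. A uniform random hyperplane through the origin separates two of them with probability at least $\epsilon/\pi$. So there are $m=\max(k,\lceil2\pi\epsilon^{-1}\log L\rceil)$ hyperplanes that avoid all the points and separate every pair.

Warren's theorem \cite{Warren} states that $m\ge k$ real polynomials of degree at most 2 in $k$ variables realize at most $(8em/k)^k$ strict sign patterns. Hence $x=k^{-1}\log L$ satisfies $x\le\log\big(8e(1+2\pi x/\epsilon)\big)$, which implies $\log L\le Ck\log(3/\epsilon)$. Dudley's entropy integral then bounds the expected supremum by $C\sigma\sqrt k$. Its variance is at most $\sigma^2$ by the Gaussian Poincar\'e inequality, and the result follows.

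\subsection{Proof of Proposition~\ref{prop:indep}}

We use a result of Haagerup and Thorbj\o rnsen \cite[Theorem 3.3]{HT}. Let $a_t$ be real $n\times n$ matrices with $\sum a_ta_t^\top\preceq I$ and $\sum a_t^\top a_t\preceq I$. Let $\Psi=\sum a_t\otimes\Psi_t$, where the $n\times n$ matrices $\Psi_t$ have independent complex Gaussian entries of variance $1/n$. Then $\E\exp(u\Psi^*\Psi)\preceq\exp(4u+4u^2/n)I$ for $0\le u\le n/2$. Taking $u=n/2$ and the trace, we get $\P(\|\Psi\|_{op}^2\ge12)\le n^2e^{-3n}\le e^{-n}$. Passing to real parts,
\begin{equation}\label{eq:HT}
\P\Big(\Big\|\sum_tE_t\otimes a_t\Big\|_{op}\le5\sigma\sqrt n\Big)\ge1-e^{-n}.
\end{equation}

We may assume $\cS>0$. Let $\Sigma_1=(\E A^{*\top}A^*)^{1/2}$, $\Sigma_2=(\E B^*B^{*\top})^{1/2}$ and $\tilde X_t=\Sigma_1X_t\Sigma_2$. By independence, $\cS=\sum_t\|\tilde X_t\|_F^2$. With $\dagger$ denoting the pseudo-inverse, put
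$$
\Gamma_1=\sum_t\tilde X_t\tilde X_t^\top+\frac\cS nI,\qquad
\Gamma_2=\sum_t\tilde X_t^\top\tilde X_t+\frac\cS nI,
$$
$$
X_t'=\Gamma_1^{-1/2}\tilde X_t\Gamma_2^{-1/2},\qquad A'=A^*\Sigma_1^\dagger\Gamma_1^{1/2},\qquad B'=\Gamma_2^{1/2}\Sigma_2^\dagger B^* .
$$
Almost surely, $M_t^*=A'X_t'B'$. We have $\E\|A'\|_F^2\le\Tr\Gamma_1=2\cS$, and likewise for $B'$. Both $\sum X_t'X_t'^\top$ and $\sum X_t'^\top X_t'$ are bounded by $(n/\cS)I$.

Let $\mathcal L$ be the linear map on $n^2\times n^2$ matrices that sends $vec(A)vec(B)^\top$ to $(AX_t'B)_{t\le T}$. Then $M^*=\mathcal L\Theta^*$ with $\Theta^*=vec(A')vec(B')^\top$, and $\E\|\Theta^*\|_*\le2\cS$. Up to the order of rows and columns, the adjoint of $\mathcal L$ sends the noise to $\sum_tE_t\otimes X_t'$. By \eqref{eq:HT}, this matrix has operator norm at most $\lambda_0=5\sigma n/\sqrt\cS$ with probability at least $1-e^{-n}$.

Let $\hat\Theta$ minimize $\|Y-\mathcal L\Theta\|^2+2\lambda_0\|\Theta\|_*$, and set $\hat M=\mathcal L\hat\Theta$. On the above event, the usual comparison with $\Theta^*$ (as in \cite{RT}) gives
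$$
\|\hat M-M^*\|^2\le2\lambda_0\big(\|\hat\Theta-\Theta^*\|_*+\|\Theta^*\|_*-\|\hat\Theta\|_*\big)\le4\lambda_0\|\Theta^*\|_* .
$$
Averaging over the prior gives the bound $8\lambda_0\cS=40\,\sigma n\sqrt\cS$.

\end{document}
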